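# A strictly complementary embedding for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semidefinite optimization, the self-dual embedding restores interior points, and Ramana's dual restores strong duality. We show that, for rational data, strict complementarity can be restored as well. Given a rational primal-dual pair with interior points, we construct in polynomial time a rational block diagonal pair whose optimal solution is unique, nondegenerate and strictly complementary. An affine map sends this solution to an exact maximally complementary solution of the given pair and to its exact optimal partition. As a consequence, every nonempty rational spectrahedron has a polynomial time computable rational lift of singularity degree at most one. The new solution has doubly exponentially large entries, so the construction does not give a polynomial time exact solution method.

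*Keywords:* Semidefinite optimization, Optimal partition, Strict complementarity, Rounding procedure, Singularity degree

*MSC:* 90C22, 90C51, 90C60

## 1. Introduction

Every solvable linear optimization (LO) problem has a strictly complementary solution, by the Goldman-Tucker theorem [13]. This is what allows an iterate of an interior point method (IPM) to be rounded to an exact solution [27]. In semidefinite optimization (SDO), one can only count on a maximally complementary solution, and the optimal partition [12] acquires a third subspace. The exponent in the error bound for the optimal set can then be exponentially small [25], and the classical local convergence theory of IPMs [2] does not apply. See Pataki [23] for a recent account.

Mohammad-Nezhad and Terlaky [20] carried the rounding procedure over to SDO. A central solution determines the optimal partition only approximately, and so their rounded solution is only approximately feasible. The degenerate central path has been analyzed through scalings [9] and Puiseux expansions [3, 4], and its ramification has been used to study superlinear IPMs [19]. Symbolic methods find exact solutions of degenerate problems [15], but the algebraic degree of these solutions can be exponential [22].

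Two other defects of SDO can be removed by a polynomial size reformulation. The self-dual embedding [11] supplies interior points, and Ramana's dual [24] closes the duality gap. Neither guarantees strict complementarity. Lourenço, Muramatsu, and Tsuchiya [17] reduce a general problem to a sequence of problems with interior points, but these may again be degenerate, and their data depend on earlier exact solutions. Meiburg [18] shows that feasibility and strict feasibility are equivalent as decision problems. A generic perturbation of the data does give strict complementarity [1], but it moves the solution and can change the optimal partition.

In this paper, we prove that the failure of strict complementarity can also be removed exactly. For rational data with interior points, we construct in polynomial time one SDO problem with a unique, nondegenerate, strictly complementary solution. This solution contains an exact maximally complementary solution and the optimal partition of the original problem. The construction does not solve the original problem, and it needs no information about ranks or singularity degrees. We know of no earlier reformulation with these properties.

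The proof has two parts. First, we show that the optimal partition is determined by a nonsingular zero of a small polynomial system, which can be found from one central solution. This gives an exact rounding procedure. Second, we encode the central solution and the entire procedure as a nondegenerate vertex of a spectrahedron.

Several ingredients are borrowed. Imposing rank conditions to regularize a singular solution is the idea of deflation [16]. Our scaling of the central path extends the one used for a special class of problems in [9]. Tarasov and Vyalyi [26] encoded arithmetic circuits by blocks of order two. Bodirsky, Loho, and Skomra [8] used quantifier elimination and repeated squaring to realize "sufficiently large" constants in a reduction to SDO. Convex relaxations of the centrality condition appear in Nesterov's parabolic target space [21].

The paper is organized as follows. Section 2 fixes the setting and states the main result. Section 3 develops the exact rounding procedure, and Section 4 turns it into an SDO problem. Section 5 treats problems without interior points and the singularity degree, and lists open questions.

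We write $\mathbb S^n$ for the symmetric matrices of order $n$, with $\langle X,S\rangle=\operatorname{tr}(XS)$ and Frobenius norm $\|.\|$. The column space and null space are $\mathcal R(.)$ and $\operatorname{Null}(.)$, and $\Pi_{\mathcal V}$ is the orthogonal projector onto a subspace $\mathcal V$. Polynomial time refers to the Turing model and the bit length of the data.

## 2. Preliminaries

We consider the pair

$$\text{(P)}\quad \min\{\langle C,X\rangle \mid \langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\text{(D)}\quad \max\Big\{b^Ty \ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\},$$

with rational $C,A^i\in\mathbb S^n$ and $b\in\mathbb Q^m$. Until Section 5 we make the usual assumptions.

**Assumption 1.** *The matrices $A^1,\dots,A^m$ are linearly independent.*

**Assumption 2.** *Both problems have positive definite feasible solutions.*

In a *block diagonal* pair, the data and the variables $X,S$ share a prescribed block diagonal structure. We call such a pair **regular** if it satisfies both assumptions and has exactly one primal-dual optimal solution, which is strictly complementary, i.e., $X+S\succ0$. This solution is then primal and dual nondegenerate [1].

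### 2.1. Optimal partition and the main result

An optimal solution $(X^*,y^*,S^*)$ is *maximally complementary* (MC) if $\mathcal R(X)\subseteq\mathcal R(X^*)$ and $\mathcal R(S)\subseteq\mathcal R(S^*)$ for every optimal $(X,y,S)$. The optimal partition consists of

$$\mathcal B:=\mathcal R(X^*),\qquad \mathcal N:=\mathcal R(S^*),\qquad \mathcal T:=(\mathcal B+\mathcal N)^\perp .$$

For $\mu>0$, the central solution $(X(\mu),y(\mu),S(\mu))$ is the unique feasible solution with $XS=\mu I$. It is analytic in $\mu$, and it converges to an MC solution $(X^0,y^0,S^0)$ as $\mu\downarrow0$, see [10, 14].

**Theorem 1.** *Given rational data for (P) and (D) that satisfy Assumptions 1 and 2, one can compute in polynomial time a rational block diagonal pair (P′), (D′) and a rational affine map $\pi$ with the following properties.*

1. *The pair (P′), (D′) is regular.*
2. *One block has order $2n$, and all other blocks have order at most two.*
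3. *If $v^*$ is the optimal vector of (D′), then*
$$\pi(v^*)=(X^*,y^*,S^*,\Pi_{\mathcal B},\Pi_{\mathcal T},\Pi_{\mathcal N}),$$
*where $(X^*,y^*,S^*)$ is an MC solution of (P) and (D).*

### 2.2. Tools from real algebraic geometry

A semialgebraic function of $\mu\downarrow0$ is either eventually zero, or equal to $c\mu^w(1+o(1))$ with $c\ne0$ and $w\in\mathbb Q$. In particular, its sign is eventually constant, and it converges if it is bounded [5]. The central path is semialgebraic.

All quantitative estimates will come from the following standard fact.

**Lemma 2.** *For every fixed $k$ there is a polynomial $p$ with the following property. Let $\mathcal I\subseteq\mathbb R$ be defined by a prenex first order formula of bit length $\ell$ with at most $k$ quantifier blocks, whose polynomials have rational coefficients and degree at most $k$. Then every nonzero boundary point $a$ of $\mathcal I$ satisfies*

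$$2^{-2^{p(\ell)}}<|a|<2^{2^{p(\ell)}}.$$

*Proof.* By quantifier elimination [5, Theorem 14.16], $\mathcal I$ is described by sign conditions on univariate integer polynomials whose degrees and coefficient bit lengths are $2^{\ell^{O(1)}}$. Every boundary point is a root of one of the nonzero polynomials among them. Apply Cauchy's root bounds. □

Thus, if $\mathcal I$ contains all sufficiently small positive numbers, then it contains $2^{-2^{p(\ell)}}$. If it contains all sufficiently large numbers, then it contains $2^{2^{p(\ell)}}$. Both numbers are obtained by $p(\ell)$ squarings. In our formulas, $X\succeq0$ is written as $\exists R:X=RR^T$, and $X\succ0$ additionally requires $\exists R':RR'=I$.

## 3. An exact rounding procedure for central solutions

We refine the optimal partition by sorting directions according to the rate at which $X(\mu)$ vanishes on them. We then show that certain rank conditions determine this refinement to first order.

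### 3.1. Scaling of the central path

Factor $X(\mu)$ by symmetric Gaussian elimination, always pivoting on the first largest diagonal entry. The pivot order is constant for small $\mu$, and we permute the data so that it is the natural order. Then

$$X(\mu)=UDU^T,\qquad D=\operatorname{diag}(d_1,\dots,d_n),\qquad d_1\ge\dots\ge d_n>0,$$

where $U$ is unit lower triangular with entries in $[-1,1]$. Hence $U$ has a limit $U_0$, and $d_j=c_j\mu^{w_j}(1+o(1))$ with $c_j>0$. Both $X(\mu)$ and $S(\mu)=\mu X(\mu)^{-1}$ are bounded, so

$$0\le w_1\le\dots\le w_n\le1.$$

Define $W:=\operatorname{diag}(\mu^{w_j/2})$ and

$$\mathcal Z:=\{Z\in\mathbb R^{n\times n}\mid Z_{kj}=0\text{ unless }w_k>w_j\}.$$

The space $\mathcal Z$ is an algebra of nilpotent matrices, so $I+\mathcal Z$ is a group. Let $B$ be the block diagonal part of $U$, formed by the entries with $w_k=w_j$, and let $B_0$ be its limit. Put

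$$G(\mu):=UB^{-1}\in I+\mathcal Z,\qquad G_0:=U_0B_0^{-1}=\lim_{\mu\downarrow0}G(\mu).$$

**Lemma 3.** *The matrix $Y(\mu):=W^{-1}G_0^{-1}X(\mu)G_0^{-T}W^{-1}$ converges to a positive definite matrix $Y$. The columns of $G_0$ with $w_j=0$ span $\mathcal B$, and the columns of $G_0^{-T}$ with $w_j=1$ span $\mathcal N$.*

*Proof.* A dot denotes differentiation in $\mu$. Feasibility gives $\langle\dot X,\dot S\rangle=0$, and centrality gives $\dot S=X^{-1}-\mu X^{-1}\dot XX^{-1}$. Hence the symmetric matrix

$$V:=\mu D^{-1/2}U^{-1}\dot XU^{-T}D^{-1/2}$$

satisfies $\|V\|^2=\operatorname{tr}V$, and so $\|V\|\le\sqrt n$. The matrix $\Omega:=U^{-1}\dot U$ is strictly lower triangular, and $V_{kj}=\mu\Omega_{kj}\sqrt{d_j/d_k}$ for $k>j$. Therefore

$$\Omega_{kj}=O\big(\mu^{(w_k-w_j)/2-1}\big).$$

Let $R:=U_0^{-1}U$, so that $R\to I$ and $\dot R=R\Omega$. We claim that

$$R_{kj}=O\big(\mu^{(w_k-w_j)/2}\big),\qquad k\ge j. \tag{1}$$

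This is clear if $w_k=w_j$. Otherwise, induction on $k-j$ gives

$$\dot R_{kj}=\sum_{j<l\le k}R_{kl}\Omega_{lj}=O\big(\mu^{(w_k-w_j)/2-1}\big),$$

and integration from $0$ proves (1).

By (1), the unit lower triangular matrix $W^{-1}RW$ is bounded. It therefore has an invertible limit $\hat R$. Since $B_0$ commutes with $W$,

$$Y(\mu)\to Y:=B_0\hat R\operatorname{diag}(c_j)\hat R^TB_0^T\succ0.$$

Finally, we have

$$G_0^{-1}X(\mu)G_0^{-T}=WY(\mu)W,\qquad G_0^TS(\mu)G_0=\mu W^{-1}Y(\mu)^{-1}W^{-1}. \tag{2}$$

The first matrix tends to the principal submatrix of $Y$ on $\{j\mid w_j=0\}$, padded with zeros. The second tends to the principal submatrix of $Y^{-1}$ on $\{j\mid w_j=1\}$, padded likewise. Both submatrices are positive definite. This identifies $\mathcal R(X^0)=\mathcal B$ and $\mathcal R(S^0)=\mathcal N$. □

### 3.2. A nonsingular system for the optimal partition

By Lemma 3, it suffices to compute $G_0$. In $\mathbb E:=\mathbb S^n\times\mathbb S^n\times\mathbb R$, consider the rational subspace

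$$\mathcal M:=\big\{(X,S,t)\ \big|\ \langle A^i,X\rangle=tb_i\ \ \forall i,\quad S-tC\in\operatorname{span}\{A^1,\dots,A^m\}\big\}.$$

An invertible matrix $G$ acts on $\mathbb E$ by

$$(X,S,t)\mapsto(G^{-1}XG^{-T},\,G^TSG,\,t). \tag{3}$$

Fix a rational basis of $\mathcal M$, and let $M(G)$ be the matrix whose columns are the images of the basis vectors under (3). On $I+\mathcal Z$ its entries are polynomials in $G$, because $G^{-1}=\sum_{i<n}(I-G)^i$.

Motivated by (2), we assign *weights* to the coordinates of $\mathbb E$:

$$X_{jk}:\ \tfrac12(w_j+w_k),\qquad S_{jk}:\ 1-\tfrac12(w_j+w_k),\qquad t:\ 0.$$

For each weight $a$, let $M_a(G)$ consist of the rows of $M(G)$ of weight greater than $a$. Choose a nonsingular submatrix of $M_a(G_0)$ of maximum order, possibly empty. Consider all minors of $M_a(G)$ obtained by adding one row and one column to this submatrix. Let $f(G)$ be the vector of these minors, over all weights $a$. It has polynomially many components, and $f(G_0)=0$.

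**Lemma 4.** *The Jacobian of $f$ on the affine space $I+\mathcal Z$ is injective at $G_0$.*

*Proof.* We show that a vector in the kernel would generate a symmetry of a limiting problem, and that this problem has no such symmetry.

*The limiting problem.* Let $\mathcal M^0:=\mathcal R(M(G_0))$, and let $\mathbb E_{\le a}$ be the span of the coordinates of weight at most $a$. Let $\mathcal H_a$ consist of the weight $a$ components of the vectors in $\mathcal M^0\cap\mathbb E_{\le a}$. Put $\mathcal H:=\bigoplus_a\mathcal H_a$.

Let $T_\mu$ multiply each coordinate of weight $a$ by $\mu^{-a}$. For $\xi\in\mathcal M^0\cap\mathbb E_{\le a}$, the vector $\mu^aT_\mu\xi$ tends to the weight $a$ component of $\xi$. Apply this to a basis of $\mathcal M^0$ adapted to the nested subspaces $\mathcal M^0\cap\mathbb E_{\le a}$. The limits form a basis of $\mathcal H$, so $T_\mu\mathcal M^0\to\mathcal H$ as subspaces.

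By (2), the subspace $T_\mu\mathcal M^0$ contains $\eta_\mu:=(Y(\mu),Y(\mu)^{-1},1)$. Hence

$$(Y,Y^{-1},1)\in\mathcal H. \tag{4}$$

We also have

$$(X,S,0)\in\mathcal H\quad\Longrightarrow\quad\langle X,S\rangle=0. \tag{5}$$

Indeed, this implication holds in $\mathcal M$. It then holds in $T_\mu\mathcal M^0$, because (3) preserves $\langle X,S\rangle$ and $T_\mu$ divides it by $\mu$. A vector $(X,S,0)\in\mathcal H$ is a limit of vectors in $T_\mu\mathcal M^0$. Subtracting multiples of $\eta_\mu$ that tend to zero makes their last coordinates vanish, and (5) follows.

*A kernel vector gives a symmetry.* Every tangent vector to $I+\mathcal Z$ at $G_0$ has the form $G_0Z$ with $Z\in\mathcal Z$. Suppose that $Z\ne0$ and $f'(G_0)[G_0Z]=0$. The derivative of $M$ in this direction is $\rho(Z)M(G_0)$, where

$$\rho(Z)(X,S,t):=(-ZX-XZ^T,\ Z^TS+SZ,\ 0).$$

Write $M_a=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}$, where $M_{11}$ is the chosen submatrix. Up to sign, the corresponding components of $f$ are the entries of $\det(M_{11})(M_{22}-M_{21}M_{11}^{-1}M_{12})$. The Schur complement vanishes at $G_0$. Thus the directional derivative $M_a'$ satisfies

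$$\begin{bmatrix}-M_{21}M_{11}^{-1}&I\end{bmatrix}M_a'\begin{bmatrix}-M_{11}^{-1}M_{12}\\I\end{bmatrix}=0.$$

This says that $M_a'$ maps $\operatorname{Null}(M_a(G_0))$ into $\mathcal R(M_a(G_0))$. The same conclusion is trivial if no row or no column can be added to $M_{11}$. Equivalently,

$$\rho(Z)\big(\mathcal M^0\cap\mathbb E_{\le a}\big)\subseteq\mathcal M^0+\mathbb E_{\le a}\qquad\text{for every weight }a. \tag{6}$$

Let $d>0$ be the largest value of $(w_k-w_j)/2$ with $Z_{kj}\ne0$. Let $Z_d\neq0$ keep only the entries of $Z$ that attain this value. The map $\rho(Z_d)$ raises weights by exactly $d$, while $\rho(Z-Z_d)$ raises them by less.

Take $\xi\in\mathcal M^0\cap\mathbb E_{\le a}$, with weight $a$ component $\xi_a$. By (6), $\rho(Z)\xi$ agrees modulo $\mathbb E_{\le a}$ with a vector of $\mathcal M^0$. That vector lies in $\mathbb E_{\le a+d}$, and its component of weight $a+d$ is $\rho(Z_d)\xi_a$. Consequently, $\rho(Z_d)\mathcal H\subseteq\mathcal H$.

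*There is no such symmetry.* The map $\exp\rho(Z_d)$ preserves $\mathcal H$, and it is the action (3) of $e^{Z_d}$. Put $\tilde Y:=e^{-Z_d}Ye^{-Z_d^T}\succ0$. By (4), we have $(\tilde Y,\tilde Y^{-1},1)\in\mathcal H$. Now (5) gives

$$0=\langle\tilde Y-Y,\ \tilde Y^{-1}-Y^{-1}\rangle=\sum_{i=1}^n\big(2-\lambda_i-\lambda_i^{-1}\big),$$

where the $\lambda_i>0$ are the eigenvalues of $Y^{-1/2}\tilde YY^{-1/2}$. Every term is nonpositive, so all $\lambda_i=1$ and $\tilde Y=Y$. Hence $Y^{-1/2}e^{-Z_d}Y^{1/2}$ is orthogonal. It is also unipotent, so it is the identity. Since $Z_d$ is nilpotent, this forces $Z_d=0$, a contradiction. □

### 3.3. Arithmetic programs

We describe the rounding procedure in a form that can later be encoded by matrix inequalities. A **program** is a finite list of instructions, each of which produces new real values from earlier ones. The instructions are as follows.

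- **(I1)** Form a rational affine combination of earlier values.
- **(I2)** From $z$, form $z^2$.
- **(I3)** From $z>0$, form $1/z$.
- **(I4)** From $z$, form $\chi(z)$, which is $1$ if $z>0$ and $0$ otherwise.
- **(I5)** From $\nu>0$, form the central solution of (P) and (D) at $\mu=\nu^2$.
- **(I6)** From numbers $\alpha_i,\gamma_{ijk}$, $1\le i,j,k\le N$, of absolute value at most $\delta:=1/(100N^3)$, form the solution $e\in[-2\delta,2\delta]^N$ of
$$e_i=\alpha_i+\sum_{j,k}\gamma_{ijk}e_je_k,\qquad i=1,\dots,N. \tag{7}$$

The right hand side of (7) maps the cube into itself, with Lipschitz constant at most $4N^2\delta^2<1$ in the maximum norm. Thus (I6) is well defined.

A program is *legal* if the arguments of all its instructions meet the stated requirements. Its *size* is the bit length of the list together with the data of (P) and (D). Legality and the values of a program are described by an existential formula of bounded degree and polynomial length.

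Products are available through

$$ab=\tfrac14\big((a+b)^2-(a-b)^2\big). \tag{8}$$

A quotient $a/z$ can be written as $az/(z^2+1-\chi(z^2))$, which is legal even when $z=0$. We use the standard simulation of real number algorithms by circuits with sign gates [7]. It converts, in polynomial time, an algorithm with a polynomial bound on its arithmetic operations and comparisons into a list of instructions (I1)–(I4). This conversion does not execute the algorithm.

### 3.4. Rounding procedure

The procedure has two parameters $\tau,\nu>0$. It calls a computed quantity $q$ *negligible* if $|q|<\tau$.

> **Algorithm 1** Exact rounding procedure for SDO
>
> 1. Obtain the central solution at $\mu=\nu^2$ by (I5). Compute the pivoted factorization $X(\mu)=UDU^T$, and permute the data accordingly.
> 2. Attach the numbers $d_jd_k$, $\mu^2/(d_jd_k)$ and $1$ to the coordinates $X_{jk}$, $S_{jk}$ and $t$. Declare one weight greater than another if the ratio of the attached numbers is negligible. Form $\mathcal Z$ and $G(\mu)$.
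> 3. In each $M_a(G(\mu))$, start with the empty submatrix. Add a row and a column as long as some choice gives a determinant that is not negligible. This defines $f$. Apply the same process to $f'(G(\mu))$ to select $\dim\mathcal Z$ components of $f$.
> 4. Write division-free circuits for the selected components [6], and introduce one variable and one equation per gate. Add dummy variables, constrained to be zero, up to a fixed polynomial number $N$ of variables. This gives a square quadratic system $F(z)=0$. Let $\bar z$ list the values of the variables at $G(\mu)$.
> 5. Put $J:=F'(\bar z)$, and let $F_2$ be the homogeneous quadratic part of $F$. Use (I6) to solve
> $$e=-\tau^{-1}J^{-1}F(\bar z)-\tau J^{-1}F_2(e). \tag{9}$$
> Read $G_0$ from $\bar z+\tau e$, and compute $\Pi_{\mathcal B},\Pi_{\mathcal T},\Pi_{\mathcal N}$ by Lemma 3.
> 6. Project $X(\mu)$ orthogonally onto the solutions of the primal equations with $\mathcal R(X)\subseteq\mathcal B$. Project $S(\mu)$ onto the dual slack matrices with $\mathcal R(S)\subseteq\mathcal N$, and recover $y$. Neither projection imposes semidefiniteness. Undo the permutation, and return the solution and the projectors.

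If a step cannot be completed, the procedure continues with zero values. Apart from one instruction (I5) and one instruction (I6), it performs polynomially many arithmetic operations and comparisons.

**Theorem 5.** *Under Assumptions 1 and 2, one can construct in polynomial time a legal program, with one instruction (I5), whose values include an MC solution and the projectors $\Pi_{\mathcal B},\Pi_{\mathcal T},\Pi_{\mathcal N}$.*

*Proof.* We first show that for every sufficiently small $\tau$, Algorithm 1 is legal and correct for all sufficiently small $\nu$.

Consider the ideal run of Steps 1–4, in which "negligible" means "tending to zero as $\mu\downarrow0$". All its quantities are semialgebraic in $\mu$, so its ordinary comparisons are eventually constant. It tests finitely many quantities $q$ for negligibility. Choose $\tau$ below every nonzero limit of such a $|q|$. Then the actual run agrees with the ideal run for all small $\mu$.

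In Step 2, a coordinate of weight $a$ receives a number of order $\mu^{2a}$. Hence the ideal run orders the weights correctly. The weights of $X_{jj}$ and $S_{jj}$ are $w_j$ and $1-w_j$, so it also finds $\mathcal Z$ and the indices with $w_j=0$ or $w_j=1$.

If all minors bordering a nonsingular submatrix vanish, then its order is the rank of the matrix. Thus Step 3 constructs a map $f$ as in Section 3.2. By Lemma 4, the selected square subsystem has a nonsingular Jacobian at $G_0$.

The gate equations in Step 4 are unit triangular in the gate variables. Eliminating these variables returns the selected subsystem. Therefore $G_0$ extends to a zero $z^0$ of $F$ at which $F'(z^0)$ is nonsingular, and $\bar z\to z^0$. In the ideal run, $F$ depends on neither $\tau$ nor $\mu$.

Equation (9) is equivalent to $F(\bar z+\tau e)=0$. Its quadratic coefficients are $O(\tau)$, uniformly for small $\mu$. For fixed $\tau$, its constant term and its solution $(z^0-\bar z)/\tau$ both tend to zero. Hence, for small $\tau$ and then small $\mu$, instruction (I6) is legal and gives $\bar z+\tau e=z^0$. So Step 5 finds the exact optimal partition.

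The affine spaces in Step 6 contain $X^0$ and $S^0$, so the projections converge to these matrices. For small $\mu$ they are positive definite on $\mathcal B$ and $\mathcal N$, respectively. They are then feasible and complementary, and they form an MC solution.

It remains to choose the parameters. Let $\mathcal C$ be the set of pairs $(\tau,\nu)$ for which the program is legal and its output is correct. This set has a defining formula of polynomial length, bounded degree and a bounded number of quantifier blocks. Indeed, $\Pi=\Pi_{\mathcal R(X)}$ is expressed by

$$\Pi=\Pi^T=\Pi^2,\qquad \Pi X=X,\qquad \exists R:\ XR=\Pi,$$

and maximal complementarity is a universal statement about optimal solutions.

Apply Lemma 2 to

$$\{\tau\mid\exists\nu_0>0\ \ \forall\nu\in(0,\nu_0):\ (\tau,\nu)\in\mathcal C\}.$$

This set contains all small positive numbers, and hence it contains $\tau_1=2^{-2^{p_1}}$ for a computable, polynomially bounded $p_1$. Next apply Lemma 2 to $\{\nu\mid(\tau_1,\nu)\in\mathcal C\}$, defining $\tau_1$ by $p_1$ squaring equations. This gives an admissible $\nu_1=2^{-2^{p_2}}$ with $p_2$ polynomially bounded. The required program generates $\tau_1$ and $\nu_1$ by (I2), and then runs Algorithm 1. □

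**Remark 1.** Step 6 corresponds to the least squares problems of [20]. There, a residual remains because $\mathcal B$ and $\mathcal N$ are replaced by approximations. Steps 2–5 remove this source of error.

## 4. A strictly complementary embedding

### 4.1. Simple vertices

Let $L(v)=\operatorname{diag}(L_1(v),\dots,L_q(v))$ be a symmetric matrix that depends affinely on $v$, and let $L'$ denote its linear part. Suppose that $L(v^*)\succeq0$, and let the columns of $K_i$ form a basis of $\operatorname{Null}(L_i(v^*))$. Define

$$\mathcal Jh:=\big(K_i^T(L_i'h)K_i\big)_{i=1}^q .$$

This map takes values in a product of spaces of symmetric matrices. Positive definite blocks contribute no factor.

We call $v^*$ a **simple vertex** if $\mathcal J$ is bijective. Every linear functional $g$ then has a unique representation $g=\mathcal J^*\Lambda$. We say that $g$ **exposes** $v^*$ if all the multipliers $\Lambda_i$ are positive definite.

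**Lemma 6.** *If $g$ exposes a simple vertex $v^*$, then*

$$\min\{\langle L(0),X'\rangle\mid (L')^*X'=g,\ X'\succeq0\},\qquad \max\{-g(v)\mid L(v)\succeq0\} \tag{10}$$

*is a regular block diagonal pair with optimal vector $v^*$.*

*Proof.* Put $K:=\operatorname{diag}(K_i)$ and $\hat X:=K\Lambda K^T$. This matrix is feasible, $\hat XL(v^*)=0$, and $\hat X+L(v^*)\succ0$. So $(\hat X,v^*)$ is optimal and strictly complementary.

Every optimal $v$ is complementary to $\hat X$. Thus $\mathcal J(v-v^*)=0$, and $v=v^*$. Every optimal $X'$ has the form $K\tilde\Lambda K^T$ with $\mathcal J^*\tilde\Lambda=g$, and so $X'=\hat X$.

Assumption 1 holds because $\mathcal J$ is injective. If $\mathcal Jh=I$, then $L(v^*+\epsilon h)\succ0$ for small $\epsilon>0$. If $\mathcal J^*\tilde\Lambda=(L')^*I$, then $K(\Lambda-\epsilon\tilde\Lambda)K^T+\epsilon I$ is feasible and positive definite for small $\epsilon>0$. Hence Assumption 2 holds as well. □

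### 4.2. Encoding the instructions

A **stage** consists of new variables, a rational linear functional of them, and some blocks. The blocks are rational affine functions of the new variables and of the arguments of an operation. The stage *encodes* the operation if the following holds whenever the arguments are fixed at legal values: the functional exposes a simple vertex, and a fixed rational affine function of this vertex and the arguments gives the result.

**Lemma 7.** *The instructions (I2), (I3), (I5), (I6), and the operation $\max\{0,z\}$ for $z\ne0$, are encoded by stages that can be constructed in polynomial time. Instruction (I5) uses one block of order $2n$. All other blocks have order at most two.*

*Proof.* For $z^2$, $1/z$ and $\max\{0,z\}$, use one new variable $u$, the functional $u$, and respectively the constraints

$$\begin{bmatrix}1&z\\z&u\end{bmatrix}\succeq0,\qquad \begin{bmatrix}z&1\\1&u\end{bmatrix}\succeq0,\qquad u\ge0,\ \ u-z\ge0.$$

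At the intended value of $u$, the first two matrices have kernel vectors $(-z,1)$ and $(-1/z,1)$. In the third case exactly one inequality is active. In each case $\mathcal Jh=h$, and the multiplier is $1$.

For (I5), parametrize the solutions $X$ of the primal equations by $n(n+1)/2-m$ new variables. Take $y$ as $m$ further variables, and put $S:=C-\sum_iy_iA^i$. Use

$$\begin{bmatrix}X&\nu I\\\nu I&S\end{bmatrix}\succeq0,$$

with the linear part of $\langle C,X\rangle-b^Ty$ as the functional. At the central solution we have $S=\nu^2X^{-1}$. The kernel has the basis $\begin{bmatrix}-\nu X^{-1}\\I\end{bmatrix}$, and

$$\mathcal J(\Delta X,\Delta y)=\nu^2X^{-1}\Delta XX^{-1}+\Delta S.$$

Suppose that this vanishes. Its inner product with $\Delta X$ is $\nu^2\|X^{-1/2}\Delta XX^{-1/2}\|^2$, since $\langle\Delta X,\Delta S\rangle=0$. Hence $\Delta X=0$, then $\Delta S=0$, and $\Delta y=0$ by Assumption 1. By a dimension count, $\mathcal J$ is bijective. The multiplier is $X\succ0$, because

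$$\langle X,\mathcal J(\Delta X,\Delta y)\rangle=\langle S,\Delta X\rangle+\langle X,\Delta S\rangle=\langle C,\Delta X\rangle-b^T\Delta y.$$

For (I6), introduce variables $u^\pm_{jk}$ and $u^\pm_{ijk}$, and the affine abbreviations

$$p_{jk}:=\tfrac14(u^+_{jk}-u^-_{jk}),\qquad e_i:=\alpha_i+\tfrac14\sum_{j,k}(u^+_{ijk}-u^-_{ijk}).$$

Using blocks of order two, impose

$$u^\pm_{jk}\ge(e_j\pm e_k)^2,\qquad u^\pm_{ijk}\ge(\gamma_{ijk}\pm p_{jk})^2.$$

The functional is the sum of the new variables. By (8), the solution of (7) determines a point at which all these inequalities are tight.

The constraints have the form $u_l\ge z_l^2$ with $z=Hu+h$. Here $H$ has order at most $4N^3$, and its entries have absolute value at most $1/2$. At the tight point we have $\|z\|_\infty\le4\delta$, and $\mathcal J=I-E$ with $E:=2\operatorname{diag}(z)H$. In the operator norm induced by the maximum norm,

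$$\|E^T\|_\infty\le16N^3\delta<\tfrac13 .$$

Thus $\mathcal J$ is invertible. Every entry of the multiplier $(I-E^T)^{-1}\mathbf 1$ differs from $1$ by less than $1/2$, and so it is positive. □

### 4.3. Assembling the stages

**Theorem 8.** *From a legal program one can construct in polynomial time a rational $L$ and a rational functional $g$ that exposes a simple vertex $v^*$ of $L$. Each value of the program is a known rational affine function of $v^*$. There is one block of order $2n$ per instruction (I5), and all other blocks have order at most two.*

*Proof.* We first remove (I4). Apply Lemma 2 to the singleton sets formed by the values of the program. This gives a number $\beta=2^{2^p}$, with $p$ polynomially bounded, such that $\beta z>2$ for every positive value $z$. For every value $z$ we then have

$$\chi(z)=\max\{0,\beta z-1\}-\max\{0,\beta z-2\},$$

and both $\beta z-1$ and $\beta z-2$ are nonzero. Generate $\beta$ by squaring, and make this substitution.

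Now encode the operations in order by Lemma 7, treating (I1) as an abbreviation. We obtain stages $1,\dots,s$ with functionals $g_1,\dots,g_s$. The arguments of each stage are affine in the variables of earlier stages. Let $\bar v$ collect the intended values of all variables.

At $\bar v$, the map $\mathcal J$ of the whole system is block lower triangular. Its diagonal blocks $\mathcal J_{kk}$ are the bijective maps of the individual stages. Hence $\bar v$ is a simple vertex.

The multipliers of a weighted sum $\sum_kc_kg_k$ solve

$$\mathcal J_{kk}^*\Lambda_k+\sum_{l>k}\mathcal J_{lk}^*\Lambda_l=c_kg_k,\qquad k=1,\dots,s.$$

Back substitution gives

$$\Lambda_k=c_k\Lambda_k^0+\sum_{l>k}c_l\Theta_{kl}. \tag{11}$$

Here $\Lambda_k^0\succ0$ is the multiplier of stage $k$ alone, and the $\Theta_{kl}$ do not depend on $c$. So the weighted sum exposes $\bar v$ if the weights are positive and all ratios $c_k/c_{k+1}$ are sufficiently large.

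Such weights may be too long to write down, so we generate them as multipliers. Let $t_0=\theta$ be a constant. Add variables and blocks of order two expressing

$$t_k\ge\big(t_{k-1}+g_k(v)\big)^2,\qquad k=1,\dots,s, \tag{12}$$

and take $g:=t_s$. Extend $\bar v$ by making (12) tight. The new blocks are squaring stages, so the extended point is again a simple vertex.

Put $\sigma_k:=t_{k-1}+g_k(\bar v)$. If $\theta\ge\max\{4,\,2\max_k|g_k(\bar v)|\}$, then induction gives $t_k\ge\theta$ and $\sigma_k\ge\theta/2$ for all $k$. The multipliers of (12) are

$$\lambda_s=1,\qquad \lambda_{k-1}=2\sigma_k\lambda_k,$$

and we define $\lambda_0$ by the same recursion. They are all positive. The multipliers of the earlier blocks are given by (11) with $c_k=2\sigma_k\lambda_k=\lambda_{k-1}$. These weights satisfy

$$c_k/c_{k+1}=2\sigma_k\ge\theta .$$

Thus, for all sufficiently large $\theta$, we have $\sigma_1>0$ and $t_s$ exposes the extended vertex.

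The set of $\theta$ with these two properties is defined by an existential formula of polynomial length and bounded degree. The formula describes the intended values, and it asserts the existence of a feasible $X'$ in (10) that is strictly complementary to them. By Lemma 2, this set contains $\theta=2^{2^{p'}}$ for a computable, polynomially bounded $p'$.

Finally, put $r_0=2$, add constraints $r_j\ge r_{j-1}^2$ for $j=1,\dots,p'$, and replace $t_0$ by $r_{p'}$. Making these constraints tight again gives a simple vertex $v^*$. The last new constraint has multiplier $\lambda_0>0$. The multiplier of the $j$th one is $2r_j$ times that of the next, and so it is positive. All other multipliers are unchanged. Hence $t_s$ exposes $v^*$, and all data have polynomial bit length. □

*Proof of Theorem 1.* Apply Theorem 8 to the program of Theorem 5, and let (P′), (D′) be the pair (10). It is regular by Lemma 6. The map $\pi$ collects the affine expressions for the output of the program. □

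**Remark 2.** The classical local theory applies to (P′) and (D′). In particular, the Jacobian of their symmetrized optimality conditions is nonsingular at the solution, so Newton's method converges locally quadratically [2]. We make no claim that this neighborhood can be reached in polynomial time.

## 5. Concluding remarks and conclusion

### 5.1. Problems without interior points

We now drop Assumptions 1 and 2. Let $\mathcal A(x)=A^0+\sum_ix_iA^i$ with arbitrary rational $A^i\in\mathbb S^n$, and let

$$\mathcal K:=\{x\mid\mathcal A(x)\succeq0\}.$$

A point $x^*\in\mathcal K$ has *maximal range* if $\mathcal R(\mathcal A(x))\subseteq\mathcal R(\mathcal A(x^*))$ for all $x\in\mathcal K$.

**Corollary 9.** *From any rational $\mathcal A$ one can compute in polynomial time a rational regular pair and a rational affine map that sends its optimal vector to $(\kappa,x^*)$. If $\mathcal K$ is empty, then $\kappa=0$. Otherwise $\kappa=1$, and $x^*$ is a point of $\mathcal K$ of maximal range.*

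*Proof.* Let $\mathcal L\subseteq\mathbb S^{n+2}$ consist of the matrices

$$\operatorname{diag}\Big(x_0A^0+\sum_ix_iA^i,\ x_0,\ \xi\Big).$$

Put $B^0:=\operatorname{diag}(0,0,1)\in\mathcal L$, and let $B^1,\dots,B^k$ be a rational basis of the trace zero matrices in $\mathcal L$. Consider

$$\max\Big\{-t\ \Big|\ \operatorname{diag}\Big(B^0+\sum_iu_iB^i+tI,\ t\Big)\succeq0\Big\}.$$

Its constraint matrices are linearly independent. It is strictly feasible for large $t$, and $I/(n+3)$ is strictly feasible for the associated primal problem. Its optimal value is zero, and its optimal solutions correspond to the positive semidefinite matrices of trace one in $\mathcal L$.

Every point of $\mathcal K$ gives such a matrix with $x_0>0$. Conversely, such a matrix with $x_0>0$ gives a point of $\mathcal K$, by dividing by $x_0$ and solving a linear system. Hence an MC solution has $x_0>0$ exactly when $\mathcal K\ne\emptyset$, and it then yields a point of maximal range. Append this computation and $\kappa=\chi(x_0)$ to the program of Theorem 5. Then apply Theorem 8 and Lemma 6. □

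In particular, approximating one coordinate of the solution of a regular pair to within $1/3$ is at least as hard as exact semidefinite feasibility.

**Remark 3.** Corollary 9 also covers optimization. Ramana's dual [24] of an arbitrary rational problem (D) is constructible in polynomial time and satisfies weak duality. It attains the optimal value of (D) whenever that value is finite. Joining the two problems and equating their objectives gives a linear matrix inequality whose solutions project onto the optimal set of (D). Corollary 9 then gives a regular pair that reports whether this set is nonempty and, if so, contains an optimal solution of maximal range.

### 5.2. Lifts of singularity degree one

Consider a system that consists of linear equations and a block diagonal inequality $\hat L(u)\succeq0$. It has *singularity degree at most one* if there is a matrix $Q\succeq0$ such that

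- $\langle Q,\hat L(u)\rangle=0$ for every solution $u$ of the equations, and
- $Q+\hat L(u)\succ0$ for some feasible $u$.

On bounded sets, such a system has an error bound with exponent $1/2$, whereas the general guarantee is $2^{1-n}$ [25].

**Corollary 10.** *From a rational $\mathcal A$ with $\mathcal K\ne\emptyset$, one can compute in polynomial time a rational system of singularity degree at most one whose solution set projects exactly onto $\mathcal K$.*

*Proof.* Let $x^*$ have maximal range, and let $\Pi$ be the projector onto $\operatorname{Null}(\mathcal A(x^*))$. Then

$$x\in\mathcal K\quad\Longleftrightarrow\quad\Pi\mathcal A(x)=0\ \text{ and }\ \mathcal A(x)+\Pi\succeq0. \tag{13}$$

Extend the program of Corollary 9 so that it computes the entries $a_j^*$ of $\Pi$ and their squares. Theorem 8 gives $L$, $g$, $v^*$, and rational affine functions with

$$a_j(v^*)=a_j^*,\qquad q_j(v^*)=(a_j^*)^2.$$

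Let $\Pi(v)$ be the symmetric matrix with entries $a_j(v)$.

The lift has variables $x,v,X',z_{ji},\omega_{ji}$. It imposes feasibility and zero duality gap in (10), together with

$$\mathcal A(x)+\Pi(v)\succeq0,\qquad\begin{bmatrix}1&a_j(v)&x_i\\a_j(v)&q_j(v)&z_{ji}\\x_i&z_{ji}&\omega_{ji}\end{bmatrix}\succeq0\quad\forall i,j. \tag{14}$$

It also imposes the equations $\Pi(v)\mathcal A(x)=0$, with every product $a_j(v)x_i$ replaced by $z_{ji}$.

Feasibility and zero gap force $v=v^*$. The vector $k_j:=(-a_j^*,1,0)^T$ then lies in the kernel of the block of order three, and so $z_{ji}=a_j^*x_i$. Conversely, this value of $z_{ji}$ and $\omega_{ji}=x_i^2+1$ make that block positive semidefinite of rank two. By (13), the projection of the lift is $\mathcal K$.

To construct $Q$, consider the affine function

$$\psi(v):=\sum_{i,j}\big(q_j(v)-2a_j^*a_j(v)+(a_j^*)^2\big).$$

It vanishes at $v^*$. Since $\mathcal J$ is bijective, $\psi(v)=\langle K\tilde\Lambda K^T,L(v)\rangle$ for some block diagonal $\tilde\Lambda$, in the notation of Lemma 6. On the equations of (10), the duality gap equals

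$$\langle K\Lambda K^T,L(v)\rangle+\langle L(v^*),X'\rangle .$$

Choose $\theta>0$ with $\theta\Lambda-\tilde\Lambda\succ0$. Let $Q$ have the blocks

- $K(\theta\Lambda-\tilde\Lambda)K^T$ against $L(v)$,
- $\theta L(v^*)$ against $X'$,
- $k_jk_j^T$ against each block of order three in (14), and
- zero against $\mathcal A(x)+\Pi(v)$.

The total inner product is $\theta$ times the gap, which is zero on the equations of the lift. At the feasible point with $x=x^*$ and $\omega_{ji}=(x_i^*)^2+1$, we have $\mathcal A(x^*)+\Pi\succ0$, and every block is strictly complementary to its block of $Q$. □

**Remark 4.** The bound one cannot be replaced by zero. The projection of a strictly feasible rational system contains rational points. However, the inequalities

$$\begin{bmatrix}1&x\\x&2\end{bmatrix}\succeq0,\qquad\begin{bmatrix}x&2\\2&2x\end{bmatrix}\succeq0$$

define the set $\{\sqrt2\}$.

### 5.3. Conclusion and future studies

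For rational SDO problems, the failure of strict complementarity and a high singularity degree are both properties of the formulation. A polynomial time reformulation removes the first while retaining an exact MC solution and the optimal partition. Another reduces the singularity degree to one while retaining the whole feasible set.

The price is numerical size, since the new optimal solution has doubly exponentially large entries. It would be valuable to find a version whose solution is bounded in terms of condition numbers such as those of [20]. Rationality of the data enters through Lemma 2, and we do not know whether a comparable construction exists for arbitrary real data. We also leave open whether the lift in Corollary 10 can be made to have nearly linear size.
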